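# A short proof of the Reich–Zaslavski theorem on common fixed point problems with summable errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that finitely many nonexpansive self-mappings of a metric space are applied in an order in which each recurs with bounded gaps, and that the steps of every exact orbit, started at any time, tend to zero. Reich and Zaslavski proved that the steps and all the residuals then tend to zero along every orbit with summable errors. We obtain both conclusions at once from a single inclusion in a ball.

**Keywords:** approximate common fixed point, inexact orbit, metric space, nonexpansive mapping.

**MSC:** 47H09, 47H10, 54E50.

## 1 Introduction

Iteration is one of the basic tools in the fixed point theory of nonexpansive mappings [6]. Since computed iterates are inexact, one wants to know which properties of exact orbits survive errors. This note gives a simpler proof of a recent theorem of this kind, due to Reich and Zaslavski [10].

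Throughout, $(X,\rho)$ is a metric space and $B(x,\delta)$ is the closed ball with center $x$ and radius $\delta\ge 0$. A mapping $T:X\to X$ is *nonexpansive* if it is 1-Lipschitz. We call $\rho(x,T(x))$ the *residual* of $T$ at $x$, and we call the distances $\rho(x_n,x_{n+1})$ the *steps* of a sequence $\{x_n\}$. The sequence is an *orbit of $T$ with summable errors* if $\sum_n\rho(x_{n+1},T(x_n))<\infty$.

We recall three results for a single mapping, none of which is used in our proof. The first is due to Ostrowski [8].

**Theorem 1.** *If $X$ is complete and $T:X\to X$ has a Lipschitz constant less than one, then every orbit of $T$ with summable errors converges to the fixed point of $T$.*

Butnariu, Reich and Zaslavski [4] replaced the contraction hypothesis by one on exact orbits.

**Theorem 2.** *Let $X$ be complete and let $T:X\to X$ be nonexpansive. If every exact orbit of $T$ converges to a fixed point of $T$, then so does every orbit with summable errors.*

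The next result, from [9], does not require a fixed point to exist.

**Theorem 3.** *Let $X$ be complete and let $T:X\to X$ be nonexpansive. If the steps of every exact orbit of $T$ tend to zero, then the residual of $T$ tends to zero along every orbit with summable errors.*

The main theorem of [10], stated below as Theorem 4, extends Theorem 3 to finitely many nonexpansive mappings, each applied with bounded gaps. The only earlier proof known to us is the original one. It compares the inexact orbit with an exact orbit restarted at a late time and deduces that the inexact steps tend to zero. A second limit argument then bounds the oscillation of the inexact orbit over a window of indices, estimates the residual of a mapping at a time when it is applied, and transports that estimate to the start of the window.

We keep the restart, which is a well-known device. It is used for products of nonexpansive mappings in [5] and [2, Theorem 11], and it underlies the theory of almost-orbits [1]. It also appears in [7, Theorem 3.3 and Lemma 4.2], which treat two mappings of a CAT(0) space and, like [10], pass from the inexact steps to the residuals. Looking ahead to the next use of a mapping is likewise standard; see [3].

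Our simplification is to look ahead along the *exact* orbit while holding the inexact iterate fixed. A small ball about that iterate contains a whole window of the exact orbit, so each mapping sends some point of the ball into the ball. A nonexpansive mapping which does this moves the center by at most twice the radius. The second limit argument is then unnecessary, and no residual has to be transported from one iterate to another.

## 2 Common fixed point problems

Let $\bar N\ge m$ be natural numbers, and let $T_1,\dots,T_m:X\to X$ satisfy

$$\rho(T_i(x),T_i(y))\le\rho(x,y),\qquad x,y\in X,\quad i=1,\dots,m. \tag{1}$$

The order of application is given by a mapping $r:\{0,1,\dots\}\to\{1,\dots,m\}$ such that

$$\{r(n),\dots,r(n+\bar N-1)\}=\{1,\dots,m\},\qquad n\ge0. \tag{2}$$

The hypothesis on exact orbits is the following.

**(P)** For every integer $k\ge0$ and every $y_k\in X$, the sequence defined by $y_{n+1}=T_{r(n)}(y_n)$, $n\ge k$, satisfies $\rho(y_n,y_{n+1})\to0$.

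Since $y_{k+n+1}=T_{r(k+n)}\cdots T_{r(k)}(y_k)$, this is exactly property (P) of [10], where it is written in terms of products. That paper also takes $X$ to be complete and the error bounds to be positive. Neither restriction is needed.

**Theorem 4** (Reich and Zaslavski [10]). *Suppose that (1), (2) and (P) hold. Let $\{x_n\}_{n=0}^\infty\subset X$ and $\{\epsilon_n\}_{n=0}^\infty\subset[0,\infty)$ satisfy $\sum_{n=0}^\infty\epsilon_n<\infty$ and*

$$\rho(x_{n+1},T_{r(n)}(x_n))\le\epsilon_n,\qquad n\ge0. \tag{3}$$

*Then*

$$\lim_{n\to\infty}\rho(x_n,x_{n+1})=0\qquad\text{and}\qquad\lim_{n\to\infty}\rho(x_n,T_i(x_n))=0,\quad i=1,\dots,m.$$

*Proof.* Given $\delta>0$, choose $k$ with $s:=\sum_{l\ge k}\epsilon_l<\delta$. Put $y_k=x_k$ and $y_{n+1}=T_{r(n)}(y_n)$ for $n\ge k$. By (1) and (3), $\rho(x_{n+1},y_{n+1})\le\epsilon_n+\rho(x_n,y_n)$, so

$$\rho(x_n,y_n)\le s,\qquad n\ge k. \tag{4}$$

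By (P), for all large $n$ the $\bar N$ steps from $y_n$ to $y_{n+\bar N}$ have total length at most $\delta-s$. Together with (4), this gives

$$y_n,\ y_{n+1},\ \dots,\ y_{n+\bar N}\in B(x_n,\delta). \tag{5}$$

Fix such an $n$ and any $i$. By (2), $y_{j+1}=T_i(y_j)$ for some $j$ with $n\le j<n+\bar N$. Hence (1), (5) and (4) yield

$$\rho(T_i(x_n),y_{j+1})\le\rho(x_n,y_j)\le\delta,\qquad \rho(x_{n+1},y_{n+1})\le\delta.$$

Since $y_{j+1}$ and $y_{n+1}$ lie in $B(x_n,\delta)$, both $T_i(x_n)$ and $x_{n+1}$ lie in $B(x_n,2\delta)$. As $\delta$ was arbitrary, the theorem follows. $\square$

**Remark.** The proof also gives an explicit bound. Fix any $n\ge k\ge0$, and define $s$ and $\{y_l\}_{l\ge k}$ as above. Inclusion (5) holds with $\delta=s+\sum_{l=n}^{n+\bar N-1}\rho(y_l,y_{l+1})$. The last paragraph of the proof therefore shows that, for every $i$,

$$\max\{\rho(x_n,x_{n+1}),\ \rho(x_n,T_i(x_n))\}\le 2\sum_{l=k}^\infty\epsilon_l+2\sum_{l=n}^{n+\bar N-1}\rho(y_l,y_{l+1}). \tag{6}$$

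To make the residuals eventually smaller than $\epsilon$, it thus suffices to restart when the tail of the error series is below $\epsilon/2$. The estimates in [10] charge the tail to each step of the window and so call for a tail of order $\epsilon/\bar N$.

The coefficient 2 of the tail in (6) cannot be lowered. Take $X=\mathbb R$, $m=\bar N=1$ and $T_1(x)=-\lambda x$ with $0<\lambda<1$, so that (1), (2) and (P) hold. Let $x_0=0$ and $\epsilon_0=1$, and let $x_n=(-\lambda)^{n-1}$ and $\epsilon_n=0$ for $n\ge1$. For $k=0$ and $n=1$, the two sums in (6) equal $1$ and $0$. The left-hand side equals $1+\lambda$, which tends to $2$ as $\lambda\to1$.
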